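\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Control of Sweeping Processes with C\`adl\`ag Constraints:\\
Convergence and Error Bounds for Exponential Penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nour proved that exponential penalization with piecewise constant controls converges for Mayer problems over sweeping processes whose constraints are Lipschitz in time. We prove convergence, with an error bound, when the constraints merely have one-sided limits in time, uniformly in the state. We assume a bounded Lipschitz drift, a Lipschitz cost, and finitely many $C^1$ weakly convex constraints with bounded gradients. A uniform Mangasarian--Fromovitz condition is required near the boundary and at the levels that jumps can reach. For penalty parameter $\gamma$ and control step $h$, the error is $O(\sqrt{\e_\gamma}+\sqrt h)$, where $\e_\gamma$ is explicit in the time modulus of the constraints. For piecewise H\"older constraints of any exponent, $\e_\gamma=O(\ln\gamma/\gamma)$. Both terms are optimal in the worst case for every concave modulus dominating $\delta^\alpha$ for some $\alpha\in(0,1)$. At a jump, the limit trajectory follows the steepest descent of the largest constraint, which may differ from Moreau's projection. If a right limit is missing at a single instant, the computed values can diverge.
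\end{abstract}

\section{Introduction}

We study the approximation of the problem
\[
(P)\colon\quad \text{minimize } g(x(T))\ \text{ subject to } u\in\U \text{ and }\quad
(D)\ \begin{cases}\dot x(t)\in f(x(t),u(t))-N_{C(t)}(x(t)),\\ x(0)=x_0.\end{cases}
\]
The set $\U$ consists of the measurable maps from $[0,T]$ to $U\subset\R^m$, the symbol $N_{C(t)}$ is the Clarke normal cone, $x_0\in C(0)$, and
\[
C(t)=\{x\in\R^n:\Psi(t,x)\le0\},\qquad \Psi:=\max_{1\le i\le r}\psi_i .
\]
Our interest is in constraints that move irregularly: they may have infinite variation in time, and infinitely many jumps.

The dynamics $(D)$ goes back to Moreau \cite{Mo}, who also treated convex sets of bounded variation. In his model, a jump of the set projects the state onto the new set. Under interior conditions, solutions of bounded variation exist for sets that are only continuous in time \cite{MM,CMM,RSt,GKV}. Recupero and Santambrogio \cite{RS} allow other prescribed jump rules for convex sets of bounded variation. Closest to our time regularity is the work of Krej\v c\'\i, Monteiro and Recupero \cite{KMR}, who prove convergence of viscous approximations of uncontrolled nonconvex sweeping processes with regulated data. Penalization rates for one-dimensional reflected rough equations are given in \cite{RTT}.

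For control problems, de Pinho, Ferreira and Smirnov \cite{PFS1} replaced the normal cone by an exponential penalty. In \cite{PFS2} they turned this into a numerical method for a fixed smooth convex set. Nour and Zeidan covered fixed nonconvex sets \cite{NZ1} and fixed sets with corners \cite{NZ2}. The most general convergence theorem we know for this method is due to Nour \cite[Theorem 3.1]{N}. There the $\psi_i$ are Lipschitz in $t$ and $C^{1,1}$ in $x$, the sets $\{\psi_i(t,\cdot)\le0\}$ are bounded with connected boundaries (for $n>1$), and $f(x,U)$ is convex. That theorem is qualitative, but an error of order $\sqrt{\ln\gamma/\gamma}+\sqrt h$ can be read from \cite[Propositions 5.5 and 5.6]{N}. The Lipschitz constant in time is essential to the argument: it keeps the penalized trajectory inside $C(t)$ and the penalty force bounded. Both properties can fail for rougher motion.

We show that one-sided limits in time suffice. Under the hypotheses of Section~\ref{s2}, which keep a Mangasarian--Fromovitz condition and extend it to the levels reached by jumps, we obtain the following.
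\begin{itemize}
\item The same scheme converges with error $O(\sqrt{\e_\gamma}+\sqrt h)$, where $\e_\gamma\to0$ is defined in \eqref{eps}. The order known for Lipschitz motion persists for piecewise H\"older motion of every exponent. Both terms are sharp in the worst-case sense of Theorem~\ref{sharp}.
\item If $\Psi$ is continuous in time, the limit is $(P)$, with trajectories of bounded variation. At jumps, the scheme selects the steepest descent of $\Psi(t,\cdot)$. The limit can then differ from Moreau's, and can depend on the functions chosen to describe $C(t)$.
\item Convergence can fail if $\Psi$ has no right limit at one instant.
\item Boundedness of the sets, connectedness of their boundaries and the shift of the initial point used in \cite{N} are unnecessary. Weakly convex $C^1$ constraints replace $C^{1,1}$ constraints. The error bounds do not need $f(x,U)$ to be convex.
\end{itemize}

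The proof replaces the pointwise bound on the penalty force by a bound on its integral. It then compares two trajectories in the clock given by that integral, so that jumps and continuous motion obey one estimate. Several tools are borrowed. Parametrized solutions are modelled on those of rate-independent systems \cite{EM}. The Moreau envelope is used as a Lyapunov function as in \cite{DD}. Square-root stability through the total reaction goes back to \cite{Mo,Ta}. The discrete controls are chosen by the extremal shift rule of \cite{KS}.

Section~\ref{s2} fixes the setting and Section~\ref{s3} states the results. The examples of Section~\ref{s4} prove the lower bounds and counterexamples. Section~\ref{s5} proves the main theorem, and Section~\ref{s6} concludes.

\section{Basic Notations and Definitions--Hypotheses}\label{s2}

\subsection{Basic Notations and Definitions}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for a supremum norm, and $a^\pm=\max\{\pm a,0\}$. Gradients are taken in $x$, and
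\[
\partial\Psi(t,x):=\operatorname{conv}\{\nabla\psi_i(t,x):\psi_i(t,x)=\Psi(t,x)\}.
\]
We call $\Psi$ \emph{c\`adl\`ag} if $t\mapsto\Psi(t,\cdot)$ is right-continuous and has left limits $\Psi(t-,\cdot)$, both for uniform convergence on $\R^n$. Its modulus is
\[
\omega(\delta):=\inf\ \max_j\ \sup_{t,t'\in[t_{j-1},t_j)}\|\Psi(t,\cdot)-\Psi(t',\cdot)\|_\infty,\qquad 0<\delta\le T,
\]
where the infimum is over partitions $0=t_0<\dots<t_p=T$ with all $t_j-t_{j-1}\ge\delta$. As for real c\`adl\`ag functions \cite[Section 12]{Bi}, there are at most countably many discontinuities, and $\omega(\delta)\to0$ as $\delta\to0$. The upward jumps are measured by
\[
b(t):=\sup_x\big(\Psi(t,x)-\Psi(t-,x)\big)^+,\qquad b(0):=0,\qquad b:=\sup_t b(t)<\infty .
\]

\subsection{Hypotheses}

\begin{enumerate}[label=\textbf{H\arabic*}:]
\item $U$ is nonempty and compact. The map $f\colon\R^n\times U\to\R^n$ is continuous, bounded by $M$, and $M$-Lipschitz in $x$.
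\item Each $\psi_i$ is Borel in $t$ and $C^1$ in $x$, with $\|\nabla\psi_i\|\le G$. For some $L\ge0$, all the functions $\psi_i(t,\cdot)+L\|\cdot\|^2$ are convex.
\item $\Psi$ is c\`adl\`ag, and continuous at $t=T$.
\item There are $\eta,\rho>0$ such that $\|\zeta\|\ge\eta$ whenever $\zeta\in\partial\Psi(t,x)$ and $-\rho\le\Psi(t,x)\le b+\rho$.
\item $g$ is $L_g$-Lipschitz on $\R^n$.
\end{enumerate}
The scheme ignores changes of the data at countably many times. Once one-sided limits exist, the continuity requirements in (H3) are therefore only a normalization. By (H2), $\zeta\in\partial\Psi(t,x)$ if and only if
\begin{equation}\label{sub}
\Psi(t,y)\ge\Psi(t,x)+\ip{\zeta}{y-x}-L\|y-x\|^2\qquad\text{for all }y\in\R^n .
\end{equation}
By (H4) and \cite[Theorem 2.4.7 and Corollary 1]{Cl},
\begin{equation}\label{cone}
N_{C(t)}(x)=\R_+\,\partial\Psi(t,x)\ \text{ if }\Psi(t,x)=0,\qquad N_{C(t)}(x)=\{0\}\ \text{ if }\Psi(t,x)<0 .
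\end{equation}

\begin{remark}\label{red}
The setting of \cite{N} reduces to ours. There the $\psi_i$ are jointly continuous and positive outside a ball $B(0;R)$, their gradients are uniformly Lipschitz on $B(0;2R)$, and $\|\zeta\|>2\eta$ for $\zeta\in\partial\Psi$ on $\{\Psi=0\}$. Take a smooth cutoff $\chi$ equal to $1$ on $B(0;5R/4)$ and supported in $B(0;3R/2)$, and replace $\psi_i$ by $\chi\psi_i+1-\chi$. The sets $C(t)$ do not change, and (H2) and (H3) hold with $b=0$. If (H4) failed for every $\rho$, compactness and \eqref{sub} would give $\zeta\in\partial\Psi(t,x)$ with $\Psi(t,x)=0$ and $\|\zeta\|\le\eta$, which is excluded. So far, neither Lipschitz continuity in time nor connectedness has been used.

Extend $f$ from $\bigcup_tC(t)\times U$ and $g$ from $C(T)$ by McShane's formula, componentwise and truncated in the case of $f$. The penalized trajectories of \cite{N} stay in $C(t)$ for large $\gamma$ \cite[Proposition 5.4]{N}, so these modifications do not affect them.
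\end{remark}

\section{Main Result--Numerical Algorithm}\label{s3}

We first give a meaning to $(D)$. A trajectory is described by a curve along which physical time $\tau$ may stop while the reaction acts.

\begin{definition}\label{def}
A \emph{curve} for $u\in\U$ is a Lipschitz map $(\tau,z)\colon[0,S]\to[0,T]\times\R^n$, together with a Borel map $\zeta$ with $\|\zeta\|\le G$, such that $\tau(0)=0$, $\tau(S)=T$, $z(0)\in C(0)$, $\mu:=1-\tau'\in[0,1]$ a.e., and
\begin{equation}\label{curve}
z(s)=z(0)+\int_0^{\tau(s)}f(x(t),u(t))\,dt-\int_0^s\mu\zeta,\qquad x(t):=z\big(\max\tau^{-1}(t)\big).
\end{equation}
We call $x$ its \emph{trajectory}. The curve is a \emph{parametrized solution} of $(D)$ if $z(0)=x_0$ and, almost everywhere,
\begin{equation}\label{sol}
\zeta\in\partial\Psi(\tau,z)\ \text{ if }\mu>0,\qquad \mu=0\ \text{ if }\Psi(\tau,z)<0,\qquad \tau'=0\ \text{ if }\Psi(\tau,z)>0 .
\end{equation}
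\end{definition}

Every trajectory is right-continuous and of bounded variation. The next proposition shows that the definition extends the usual ones.

\begin{proposition}\label{wp}
Assume {\rm(H1)--(H4)} and let $u\in\U$.
\begin{enumerate}[(i)]
\item Parametrized solutions exist, and they all have the same trajectory $x=x_u$.
\item We have $x(t)\in C(t)$ for all $t$, and
\begin{equation}\label{bv}
x(t)=x_0+\int_0^tf(x,u)\,dt'-\int_{[0,t]}\mathbf n\,d\nu+\sum_{0<t'\le t}\big(x(t')-x(t'-)\big),
\end{equation}
where $\nu\ge0$ is a finite nonatomic measure, $\mathbf n\in L^1(\nu)$, and $\mathbf n(t)\in N_{C(t)}(x(t))$ for $\nu$-a.e.\ $t$. For $t>0$, the point $x(t)$ is the first point of $C(t)$ on the steepest descent path
\[
y'\in-\partial\Psi(t,y),\qquad y(0)=x(t-).
\]
\item If $b=0$, then $x_u$ is continuous, and it is the only continuous selection of $C(\cdot)$ of the form \eqref{bv}. If $\Psi$ is Lipschitz in $t$, uniformly in $x$, then $x_u$ is the unique absolutely continuous solution of $(D)$.
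\end{enumerate}
\end{proposition}

From now on, $(P)$ is the problem with value $V:=\inf_{u\in\U}g(x_u(T))$.

The scheme is that of \cite{N}, with an arbitrary starting point $x_0^\gamma\in C(0)$. In particular, $x_0^\gamma=x_0$ is allowed. Let $x_{\gamma,u}$ denote the solution of
\[
(D_\gamma)\qquad \dot x=f(x,u)-\sum_{i=1}^r\gamma e^{\gamma\psi_i(t,x)}\nabla\psi_i(t,x),\qquad x(0)=x_0^\gamma .
\]
Put $h=T/N$, and let $\U^N\subset\U$ be the set of controls that are constant on each $[(j-1)h,jh)$. The problem $(P_\gamma^N)$ is to minimize $g(x_{\gamma,u}(T))$ over $\U^N$. We denote its value by $V_\gamma^N$, any optimal pair by $(\hat x_\gamma^N,\hat u_\gamma^N)$, and the trajectory of $(D)$ for the control $\hat u_\gamma^N$ by $\tilde x_\gamma^N$. Finally, set
\begin{equation}\label{eps}
\e_\gamma:=\inf_{0<\delta\le\min\{1,T\}}\Big\{\omega(\delta)+\delta+\frac1\gamma\ln\frac r\delta\Big\}.
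\end{equation}
By (H3), $\e_\gamma\to0$ as $\gamma\to\infty$.

\begin{theorem}\label{main}
Assume {\rm(H1)--(H5)}. There are $\gamma_0$ and $K_0$ such that, for all $\gamma\ge\gamma_0$, $N\ge1$ and $x_0^\gamma\in C(0)$, the system $(D_\gamma)$ has a unique solution for each control, and $(P_\gamma^N)$ has a minimizer. Moreover, with $\Delta_\gamma:=\sqrt{\e_\gamma}+\|x_0^\gamma-x_0\|$, the following hold.
\begin{enumerate}[(i)]
\item The computed value and the true cost of the computed control satisfy
\[
|V_\gamma^N-V|\le K_0\big(\Delta_\gamma+\sqrt h\big),\qquad 0\le g(\tilde x_\gamma^N(T))-V\le K_0\big(\Delta_\gamma+\sqrt h\big).
\]
\item For every $u\in\U$,
\[
\|x_{\gamma,u}(T)-x_u(T)\|+\|x_{\gamma,u}-x_u\|_{L^2}\le K_0\Delta_\gamma .
\]
If $b=0$, then also $\|x_{\gamma,u}-x_u\|_\infty\le K_0\Delta_\gamma$.
\item Suppose that $f(x,U)$ is convex for $x\in\bigcup_tC(t)$. Every sequence with $\gamma\to\infty$, $N\to\infty$ and $x_0^\gamma\to x_0$ has a subsequence along which $\hat x_\gamma^N$ and $\tilde x_\gamma^N$ converge to the same optimal trajectory of $(P)$. The convergence holds in $L^2$ and at $t=T$, and it is uniform if $b=0$.
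\end{enumerate}
The constant $K_0$ depends only on $T,M,G,L,\eta,\rho,b,L_g$ and on a majorant of $\omega$ that tends to $0$ at $0$. The threshold $\gamma_0$ depends in addition on $r$.
\end{theorem}

The starting points used in \cite{N} tend to $x_0$, so by Remark~\ref{red} this theorem contains \cite[Theorem 3.1]{N}. Here are two explicit cases, with $x_0^\gamma=x_0$.
\begin{itemize}
\item Suppose that $\omega(\delta)=O(\delta^\alpha)$ with $0<\alpha\le1$. This covers constraints that are uniformly H\"older in time between finitely many jumps. Taking $\delta=\gamma^{-1/\alpha}$ in \eqref{eps} gives the error $O(\sqrt{\ln\gamma/\gamma}+\sqrt h)$. Only the constant depends on $\alpha$.
\item Suppose that $\omega(\delta)=O(|\ln\delta|^{-\beta})$ with $\beta>0$. Taking $|\ln\delta|=\gamma^{1/(1+\beta)}$ gives the error $O(\gamma^{-\beta/(2+2\beta)}+\sqrt h)$.
\end{itemize}

The theorem yields a procedure whose parameters are fixed in advance.

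\medskip\noindent\textbf{Algorithm.} Let a tolerance $\mathrm{tol}>0$ be given.
\begin{enumerate}[1.]
\item Choose $\gamma\ge\gamma_0$ and $N$ with $\max\{\e_\gamma,h\}\le(\mathrm{tol}/(2K_0))^2$.
\item Solve $(P_\gamma^N)$ with $x_0^\gamma=x_0$.
\item Return $V_\gamma^N$ and $\hat u_\gamma^N$.
\end{enumerate}
The returned value and the true cost of the returned control both lie within $\mathrm{tol}$ of $V$.

The second theorem shows the limits of any further improvement. In all its parts, $n=2$, $g(x)=x_1$ and $x_0^\gamma=x_0$.

\begin{theorem}\label{sharp}
\begin{enumerate}[(i)]
\item Let $\omega_0$ be continuous, concave and nondecreasing on $[0,1]$, with $\omega_0(0)=0$ and $\omega_0(\delta)\ge\delta^\alpha$ for some $\alpha\in(0,1)$. Define $\e_\gamma^0$ by \eqref{eps} with $\omega=\omega_0$ and $r=T=1$. There is $c>0$ such that, for each large $\gamma$, some problem with $r=T=1$ satisfies
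\[
\|\Psi(t,\cdot)-\Psi(t',\cdot)\|_\infty\le\omega_0(|t-t'|)\quad\text{and}\quad V_\gamma^N-V\ge c\sqrt{\e_\gamma^0}\ \text{ for all }N .
\]
These problems satisfy {\rm(H1)--(H5)} with constants independent of $\gamma$.
\item There is $c>0$ such that, for each large $N$, some problem with $r=1$ satisfies $g(x_u(T))\ge V+c\sqrt h$ for all $u\in\U^N$. These problems satisfy {\rm(H1)--(H5)} with constants independent of $N$, the sets $f(x,U)$ are convex, and $\Psi$ is $2\pi$-Lipschitz in $t$.
\item There is a problem satisfying {\rm(H1)--(H5)}, with convex sets $C(t)$ and one jump, for which $\lim_{\gamma\to\infty}V_\gamma^N$ differs from the value given by Moreau's projection rule.
\item There are data satisfying {\rm(H1)}, {\rm(H2)}, {\rm(H5)} and the bound of {\rm(H4)} at all levels, with $\Psi$ continuous in time except at one instant, for which $V_\gamma^N$ has no limit as $\gamma\to\infty$.
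\end{enumerate}
\end{theorem}

\section{Examples}\label{s4}

This section proves Theorem~\ref{sharp}. It uses Proposition~\ref{wp} and Theorem~\ref{main}, whose proofs do not depend on it.

\begin{example}[The penalty error]
Let $\delta\in(0,1)$ solve $\omega_0(\delta)=\gamma^{-1}\ln(1/\delta)$, and call the common value $\e$. Then $\delta\le\delta^\alpha\le\e$, so $\e_\gamma^0\le3\e$. Also $\delta,\e\to0$ as $\gamma\to\infty$. Put
\[
\theta=\frac{1-\alpha}2,\qquad a=\theta\e,\qquad p=\Big\lfloor\frac1{8a}\Big\rfloor .
\]
For large $\gamma$ we have $\delta\le a\le1$ and $p\ge1/(16a)$.

Starting at $t=1/2$, take $p$ consecutive intervals of length $4a$, which we call cycles. At the start of each cycle, let $\sigma(t)$ rise linearly from $0$ to $1$ in time $\delta$, and then return linearly to $0$ in time $\delta$. Put $\sigma=0$ elsewhere. Consider
\[
f\equiv(0,1),\qquad x_0=0,\qquad \psi_1(t,x)=x_2+a\sigma(t)\big(1+\sin(x_1/\sqrt a)\big).
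\]
The hypotheses hold with $M=L=\eta=\rho=1$, $G=2$ and $b=0$. Since $2a\le\omega_0(\delta)$ and $\omega_0$ is concave,
\[
|\psi_1(t,x)-\psi_1(t',x)|\le2a\min\{1,|t-t'|/\delta\}\le\omega_0(|t-t'|).
\]
For fixed $\gamma$ the constraint is Lipschitz in time, so the exact trajectory is absolutely continuous. With $\xi=x_1/\sqrt a$, the exact and the penalized trajectory both satisfy
\[
\dot x_2=1-\lambda,\qquad \dot\xi=-\lambda\sigma\cos\xi,
\]
each with its own $\lambda\ge0$. Hence $\xi$ is nonincreasing and stays in $(-\pi/2,0]$.

\emph{The exact trajectory.} We claim that $\xi(1)\le-1/512$. We may assume that $\xi(1)\ge-\pi/6$, so that $\cos\xi\ge1/2$ and $1/2\le1+\sin\xi\le1$ throughout. Off the boundary $\dot x_2=1$, and on it $x_2\ge-a\sigma$. Thus $x_2\ge-a$ always. Since $\sigma=0$ during the second half of each cycle, $x_2=0$ at the start of every cycle. When $\sigma$ has risen to $1/4$, we still have $x_2\ge-a/4$. When it reaches $1$, feasibility gives $x_2\le-a/2$. Between these two times $\int\lambda\ge a/4$, so $\xi$ drops by at least $a/32$. Summing over the $p$ cycles proves the claim.

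\emph{The penalized trajectory.} Put $w=\gamma e^{\gamma x_2}$, so that $w\le\lambda\le e^{\gamma a}w$. From $\dot w\le\gamma w(1-w)$ we get $w(t)\le(1-e^{-\gamma t})^{-1}\le2$ for $t\ge1/2$ and $\gamma\ge2$. Since $e^{\gamma a}=\delta^{-\theta}$ and $a\ge\theta\delta^\alpha$,
\[
|\xi(1)|\le\int_0^1\sigma\lambda\le2\delta^{-\theta}p\delta\le\frac{\delta^{1-\theta-\alpha}}{4\theta}=\frac{\delta^\theta}{4\theta}\longrightarrow0 .
\]
Therefore $V_\gamma^N-V\ge\sqrt a/1024$ for large $\gamma$. As $a\ge\theta\e^0_\gamma/3$, this proves (i).
\end{example}

\begin{example}[The control error]
Let $T=1/20$, $N\ge3$, $U=[0,1]$, $f(x,u)=(0,u)$, $x_0=0$, and
\[
\psi_1(t,x)=x_2+h\sigma(t)\sin(x_1/\sqrt h),\qquad\sigma(t)=\sin(2\pi t/h).
\]
The hypotheses hold with the same constants as before. With $\xi=x_1/\sqrt h$, a trajectory of $(D)$ satisfies $\dot x_2=u-\lambda$ and $\dot\xi=-\lambda\sigma\cos\xi$. In particular, $\bar\xi:=\max_t|\xi(t)|<\pi/2$. Off the boundary $x_2$ is nondecreasing, and on it $|x_2|\le h\bar\xi$. Together with feasibility, this gives $|x_2|\le h\bar\xi$ throughout.

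Let $H(\xi)=\int_0^\xi dy/\cos y$. Then $\frac d{dt}H(\xi)=\sigma\dot x_2-\sigma u$, and integration by parts gives
\begin{equation}\label{H}
\Big|H(\xi(t))+\int_0^t\sigma u\Big|=\Big|\sigma(t)x_2(t)-\int_0^t\dot\sigma x_2\Big|\le(h+2\pi T)\bar\xi\le\frac{\bar\xi}3 .
\end{equation}
Since $|H(\xi)|\ge|\xi|$, it follows that $\bar\xi\le\frac32\max_t|\int_0^t\sigma u|$.

For $u\in\U^N$, complete periods contribute nothing to $\int\sigma u$. Hence $\bar\xi\le h$ and $g(x_u(T))\ge-h^{3/2}$. For $u=\mathbf 1_{\{\sigma>0\}}$ we have $\int_0^T\sigma u=T/\pi$ and $\bar\xi\le3T/(2\pi)$, so \eqref{H} gives $H(\xi(T))\le-T/(2\pi)$. Thus $V\le-H^{-1}(T/(2\pi))\sqrt h$, and (ii) follows.
\end{example}

\begin{example}[The jump rule]\label{exjump}
Let $T=1$, $f\equiv0$, $x_0=(0,1)$ and $q=x_1+2x_2$. Fix a smooth nondecreasing function $\chi$ with compactly supported derivative and $\chi(q)=q$ for $|q|\le2$. For a Borel function $\sigma\colon[1/2,1]\to[0,1]$, set
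\[
(\psi_1,\psi_2)=\begin{cases}\big(x_2-3,\ \tfrac12q-3\big),&t<1/2,\\[2pt]
\big(x_2,\ \tfrac12(q+\sigma(t)\chi(q))\big),&t\ge1/2.\end{cases}
\]
The sets $C(t)$ do not depend on $\sigma$, and $C(t)=\{x_2\le0,\ q\le0\}$ for $t\ge1/2$. Every gradient has second component at least $1$, so the bound of (H4) holds everywhere with $\eta=1$.

If $\sigma$ is continuous, all the hypotheses hold, and the exact trajectory moves only at $t=1/2$.
\begin{itemize}
\item If $\sigma(1/2)=0$, the steepest descent runs vertically to $(0,0)$. This is the projection of $x_0$ onto $C(1/2)$, and $V=0$.
\item If $\sigma(1/2)=1$, it follows $-\nabla\psi_2=-(1,2)$ up to $(-1/3,1/3)$, where $\psi_1=\psi_2$. It then follows $-\nabla\psi_1$ to $(-1/3,0)$, and $V=-1/3$.
\end{itemize}
By Theorem~\ref{main}, the second case proves (iii). The two cases also show that the limit is not determined by the sets $C(t)$.
\end{example}

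\begin{example}[Divergence without a right limit]
In Example~\ref{exjump}, write $V_\gamma[\sigma]$ for the penalized value, which does not depend on $N$. Fix $\gamma$. For any Borel $\sigma$, both coordinates of the penalized trajectory are nonincreasing, so $\psi_1,\psi_2\le2$ along it. The trajectory therefore exists on $[0,1]$ and stays in a compact set independent of $\sigma$. On that set the right-hand side is Lipschitz in $(x,\sigma)$. By Gronwall's inequality, $V_\gamma[\sigma]$ is continuous in $\sigma$ for the $L^1$ norm.

Start from $\sigma_0\equiv0$. Suppose that $\sigma_k$ is continuous and $\sigma_k(1/2)=k\bmod2$. Put $v_k=-\sigma_k(1/2)/3$. By Example~\ref{exjump}, there is $\gamma_k>k$ with $|V_{\gamma_k}[\sigma_k]-v_k|<1/20$. Choose $d_k\in(0,1/4)$, with $d_k\le d_{k-1}/2$ if $k\ge1$, so small that any change of $\sigma_k$ on $[1/2,1/2+d_k)$ changes $V_{\gamma_k}$ by less than $1/20$. Let $\sigma_{k+1}$ be continuous, equal to $\sigma_k$ on $[1/2+d_k,1]$, and equal to $(k+1)\bmod2$ at $1/2$.

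The pointwise limit $\sigma$ is continuous on $(1/2,1]$, and $|V_{\gamma_k}[\sigma]-v_k|<1/10$ for every $k$. Since $v_k$ alternates between $0$ and $-1/3$, this proves (iv).
\end{example}

\section{Proof of the Main Result}\label{s5}

The letter $A$ denotes constants that may change from line to line. They depend only on the quantities allowed for $K_0$.

\subsection{Preparatory Results}

A curve is called an \emph{$(\e,\delta)$-curve} if, almost everywhere,
\begin{enumerate}[label=(S\arabic*)]
\item $\Psi(\tau,y)\ge\Psi(\tau,z)+\ip\zeta{y-z}-L\|y-z\|^2-\e$ for all $y$, whenever $\mu>0$;
\item $\mu\le\e\tau'$ whenever $\Psi(\tau,z)<-\e$;
\item $\tau'\le\e\delta\mu$ whenever $\Psi(\tau,z)>\e$.
\end{enumerate}
This property persists when $\e$ and $\delta$ increase. A parametrized solution has it for all $\e,\delta>0$.

We call $(\e,\delta)$ a \emph{scale} if $0<\delta\le\min\{\e,T\}$ and $\omega(\delta)<\e$. Every $\e>0$ belongs to some scale. For each scale, we subdivide a partition from the definition of $\omega$ to fix points $0=t_0<\dots<t_p=T$ such that
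\begin{equation}\label{part}
\delta\le t_j-t_{j-1}\le2\delta,\qquad \|\Psi(t,\cdot)-\Psi_j\|_\infty\le\e\ \text{ for }t\in[t_{j-1},t_j),
\end{equation}
where $\Psi_j:=\Psi(t_{j-1},\cdot)$. By (H3), for $j=p$ the last inequality also holds at $t=T$. Given a curve, put
\[
s_j:=\min\tau^{-1}(t_j)\quad(j<p),\qquad s_p:=S,\qquad\Lambda_j:=\int_{s_{j-1}}^{s_j}\mu .
\]

The first lemma takes the place of invariance. The curve may leave $C(t)$, but it is nearly feasible at the end of each step.

\begin{lemma}\label{step}
There is $\e_0\in(0,\min\{1,\rho\})$, depending only on $M,G,L,\eta,\rho,b$, with the following property. For every scale with $\e\le\e_0$, every $(\e,\delta)$-curve and every $j$,
\[
\Psi_j(z(s_j))\le A\e,\qquad\Lambda_j\le A\big(b(t_{j-1})+\e\big),
\]
with $A$ depending only on the same six numbers. Moreover, $\Psi(\tau,z)\le b+\rho$ on $[0,S]$.
\end{lemma}

\begin{proof}
Put
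\[
Q=\frac{24G^2}{\eta^2},\qquad E=Q+2,\qquad M_1=GM+\frac{\eta^2}8,\qquad A_1=E+2M_1 .
\]
Choose $\e_0\in(0,1)$ with
\[
96L\e_0\le\eta^2,\qquad(2A_1+1)\e_0<\rho,\qquad8(b+\rho)\e_0<\eta^2 .
\]

\emph{Step 1: a Lyapunov function.} Fix $j$ and let $\kappa=24\e/\eta^2$, so that $4L\kappa\le1$. Consider the Moreau envelope
\[
\Theta(z)=\min_y\Big\{\Psi_j(y)+\frac{\|y-z\|^2}{2\kappa}\Big\}.
\]
Since $\Psi_j+L\|\cdot\|^2$ is convex and $2L\kappa<1$, the minimizer $\hat z$ is unique, $\Theta$ is $C^1$, and $\nabla\Theta(z)=(z-\hat z)/\kappa\in\partial\Psi_j(\hat z)$; see \cite[Lemma 2.2]{DD}. Hence $\|\nabla\Theta\|\le G$ and $\|z-\hat z\|\le\kappa G$, and therefore
\begin{equation}\label{env}
\Psi_j(\hat z)\le\Theta(z)\le\Psi_j(z)\le\Psi_j(\hat z)+Q\e .
\end{equation}
Minimality also gives $\Psi_j(z)-\Psi_j(\hat z)\ge\|z-\hat z\|^2/(2\kappa)$. Apply (S1) with $y=\hat z$ and use \eqref{part}. Almost everywhere on $[s_{j-1},s_j]\cap\{\mu>0\}$, we obtain
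\begin{equation}\label{angle}
\ip\zeta{\nabla\Theta(z)}\ge\frac1\kappa\Big(\frac{\|z-\hat z\|^2}{4\kappa}-3\e\Big)=\frac{\|\nabla\Theta(z)\|^2}4-\frac{\eta^2}8 .
\end{equation}

Let $q(s)=\max\{\Theta(z(s)),-E\e\}$. We claim that
\begin{equation}\label{desc}
q'+\frac{\eta^2}8\mu\le M_1\tau'\qquad\text{a.e.\ on }[s_{j-1},s_j]\cap\{q\le b+\rho\}.
\end{equation}
Where $\Theta(z)<-E\e$, we have $q'=0$, and $\Psi(\tau,z)<-\e$ by \eqref{part} and \eqref{env}. There \eqref{desc} follows from (S2). Where $-E\e\le\Theta(z)\le b+\rho$, we have $q'=\ip{\nabla\Theta(z)}{z'}$ a.e., and $\Psi_j(\hat z)\in[-\rho,b+\rho]$ by \eqref{env}. So (H4) gives $\|\nabla\Theta(z)\|\ge\eta$. There \eqref{desc} follows from \eqref{angle}, because \eqref{curve} implies $\|z'+\mu\zeta\|\le M\tau'$.

\emph{Step 2: induction on $j$.} Assume that
\begin{equation}\label{ind}
\Psi_j(z(s_{j-1}))\le b(t_{j-1})+(A_1+1)\e .
\end{equation}
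This holds for $j=1$, since $z(0)\in C(0)$. The same bound then holds for $q(s_{j-1})$. During the step, $\tau$ increases by at most $2\e$. By \eqref{desc}, as long as $q$ has not exceeded $b+\rho$, we have
\[
q\le b+(A_1+1+2M_1)\e<b+\rho .
\]
By continuity, this bound holds on the whole step. It gives $\Psi(\tau,z)\le q+(Q+1)\e\le b+\rho$ on $[s_{j-1},s_j)$, and also at $S$ if $j=p$. Integrating \eqref{desc} and using $q\ge-E\e$, we get
\[
\Lambda_j\le\frac8{\eta^2}\big(b(t_{j-1})+(2A_1+1)\e\big)\le\frac{8(b+\rho)}{\eta^2}<\frac1\e .
\]

If $q>2\e$ on the whole step, then $\Psi(\tau,z)>\e$ a.e.\ there. By (S3), $\delta\le\int_{s_{j-1}}^{s_j}\tau'\le\e\delta\Lambda_j<\delta$, which is absurd. Hence $q\le2\e$ at some point of the step, and \eqref{desc} gives $q(s_j)\le(2+2M_1)\e$. By \eqref{env}, $\Psi_j(z(s_j))\le A_1\e$. If $j<p$, then $\Psi_{j+1}\le\Psi_j+\e+b(t_j)$, which gives \eqref{ind} for $j+1$.
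\end{proof}

Fix a scale $(\e_0,\delta_0)$ once and for all. An $(\e,\delta)$-curve with $\delta\le\e\le\delta_0$ is also an $(\e_0,\delta_0)$-curve. The partition for this fixed scale has at most $T/\delta_0$ steps. Lemma~\ref{step} therefore bounds the total reaction of every such curve:
\begin{equation}\label{K}
\int_0^S\mu\le K:=\frac{AT(b+\e_0)}{\delta_0}.
\end{equation}
Choose $\gamma_0\ge1$ such that $2\e_\gamma\le\delta_0$ for $\gamma\ge\gamma_0$. Write
\[
\psi_\gamma=\frac1\gamma\ln\sum_{i=1}^re^{\gamma\psi_i},\qquad\lambda_\gamma=\gamma e^{\gamma\psi_\gamma},
\]
so that $(D_\gamma)$ reads $\dot x=f-\lambda_\gamma\nabla\psi_\gamma$. We have $\Psi\le\psi_\gamma\le\Psi+\gamma^{-1}\ln r$. A log-sum-exp of convex functions is convex, so
\begin{equation}\label{wc}
\psi_\gamma(t,y)\ge\psi_\gamma(t,x)+\ip{\nabla\psi_\gamma(t,x)}{y-x}-L\|y-x\|^2 .
\end{equation}

\begin{lemma}\label{pen}
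Let $\gamma\ge\gamma_0$ and $\e=2\e_\gamma$. There is a scale $(\e,\delta)$ such that, for every $u\in\U$, the system $(D_\gamma)$ has a unique solution $x$, and $x$ is the trajectory of an $(\e,\delta)$-curve with strictly increasing $\tau$. Moreover, $\int_0^T\lambda_\gamma(t,x(t))\,dt\le K$. If $y$ is the solution for a control $v$, then $d=y-x$ satisfies
\begin{equation}\label{osl}
\frac12\frac d{dt}\|d\|^2\le\big(M+L\lambda_\gamma(t,x)+L\lambda_\gamma(t,y)\big)\|d\|^2+\ip d{f(x,v)-f(x,u)} .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\delta\le\min\{1,T\}$ with $\omega(\delta)+\delta+\gamma^{-1}\ln(r/\delta)<\e$. Then $(\e,\delta)$ is a scale, and $e^{\gamma\e}\ge1/\delta$. The minimum of $a+\gamma^{-1}\ln(1/a)$ over $a>0$ is $(1+\ln\gamma)/\gamma$. Hence $\gamma\e\ge2(1+\ln(r\gamma))$, and so
\begin{equation}\label{num}
\frac{\ln r}\gamma\le\e,\qquad r\gamma e^{-\gamma\e}\le\frac1\gamma\le\e,\qquad\gamma e^{\gamma\e}\ge\frac1{\e\delta}.
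\end{equation}

Replace $\lambda_\gamma$ by $\lambda=\min\{\lambda_\gamma,r\gamma e^{\gamma(b+\rho)}\}$ for the moment. The resulting equation has a bounded Carath\'eodory right-hand side, so it has a solution $x$ on $[0,T]$. Let $\tau$ be the inverse of $t\mapsto t+\int_0^t\lambda$, and put $z=x\circ\tau$ and $\zeta=\nabla\psi_\gamma(\tau,z)$. This is a curve with $\mu=\lambda\tau'$.

Condition (S1) follows from \eqref{wc} and the first inequality in \eqref{num}. Where $\Psi<-\e$ we have $\lambda\le r\gamma e^{-\gamma\e}$. Where $\Psi>\e$ we have $\lambda\ge\gamma e^{\gamma\e}$, because $\e<\rho$. Thus \eqref{num} also gives (S2) and (S3). By Lemma~\ref{step}, $\Psi(t,x(t))\le b+\rho$. So the truncation is inactive and $x$ solves $(D_\gamma)$. The integral bound is \eqref{K}.

Now omit $t$ from the notation. Applying \eqref{wc} at $x$ and at $y$ gives
\begin{multline*}
\ip{\lambda_\gamma(y)\nabla\psi_\gamma(y)-\lambda_\gamma(x)\nabla\psi_\gamma(x)}{y-x}\\
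\ge\big(\lambda_\gamma(y)-\lambda_\gamma(x)\big)\big(\psi_\gamma(y)-\psi_\gamma(x)\big)-L\big(\lambda_\gamma(x)+\lambda_\gamma(y)\big)\|y-x\|^2 .
\end{multline*}
The first term on the right is nonnegative, since the exponential is increasing. This proves \eqref{osl} for any two solutions. As $\lambda_\gamma$ is bounded on bounded sets, uniqueness follows from Gronwall's inequality.
\end{proof}

\subsection{Key Results}

Two curves can be far apart at the same physical time, because one may have finished a jump that the other has just begun. Within each step, we therefore match them by the amount of reaction they have used.

\begin{proposition}\label{comp}
Let $(\e,\delta)$ be a scale with $\e\le\delta_0$. Let $(\tau,z)$ and $(\bar\tau,\bar z)$ be $(\e,\delta)$-curves for the same control, with trajectories $x$ and $\bar x$. Then
\[
\|x(T)-\bar x(T)\|^2+\|x-\bar x\|_{L^2}^2\le A\big(\|z(0)-\bar z(0)\|^2+\e\big).
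\]
If $b=0$, the same bound holds for $\|x-\bar x\|_\infty^2$.
\end{proposition}

\begin{proof}
Bars refer to the second curve. Put
\[
d_j=\|z(s_j)-\bar z(\bar s_j)\|,\qquad v_j=\Lambda_j+\bar\Lambda_j+\delta .
\]
By \eqref{K}, $\sum_jv_j\le2K+T$. Fix $j$.

\emph{Step 1: the reaction clock.} For $s\in[s_{j-1},s_j]$, let
\[
\Lambda(s)=\int_{s_{j-1}}^s\mu,\qquad W(s)=z(s_{j-1})-\int_{s_{j-1}}^s\mu\zeta .
\]
Then $\|W-z\|\le2M\e$. Since $\|W(s)-W(s')\|\le G|\Lambda(s)-\Lambda(s')|$, we can write $W=w\circ\Lambda$ with a $G$-Lipschitz map $w$ on $[0,\Lambda_j]$.

The map $\Lambda$ sends null sets, and the set $\{\mu=0\}$, to null sets. Hence a.e.\ $\theta\in[0,\Lambda_j]$ equals $\Lambda(s)$ for some $s$ at which $\mu(s)>0$, (S1) holds, and $w'(\theta)=-\zeta(s)$. In (S1), replace $\Psi(\tau,\cdot)$ by $\Psi_j$ and $z(s)$ by $w(\theta)$. For a.e.\ $\theta$ and all $y$, this gives
\begin{equation}\label{evi}
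\ip{w'}{w-y}\le\Psi_j(y)-\Psi_j(w)+2L\|w-y\|^2+A\e .
\end{equation}
Let $B=\{\theta:\Psi_j(w(\theta))<-(2+2GM)\e\}$. If $s<s_j$ and $\Lambda(s)\in B$, then $\Psi(\tau(s),z(s))<-\e$. So (S2) and Lemma~\ref{step} give, respectively,
\begin{equation}\label{bad}
|B|=\int_{\Lambda^{-1}(B)}\mu\le2\e\delta,\qquad\Psi_j(w(\Lambda_j))\le A\e .
\end{equation}
Define $\bar w$ and $\bar B$ in the same way.

\emph{Step 2: comparison of the reactions.} By symmetry, assume that $\bar\Lambda_j\le\Lambda_j$. Extend $\bar w$ as a constant beyond $\bar\Lambda_j$, and put $\phi=\|w-\bar w\|^2$. We distinguish three cases.
\begin{itemize}
\item On $(0,\bar\Lambda_j)$, add \eqref{evi} for $w$ with $y=\bar w$ to \eqref{evi} for $\bar w$ with $y=w$. The values of $\Psi_j$ cancel, so $\phi'\le8L\phi+A\e$.
\item On $(\bar\Lambda_j,\Lambda_j)\setminus B$, we have $\Psi_j(\bar w)\le A\e$ and $\Psi_j(w)\ge-A\e$. So \eqref{evi} gives $\phi'\le4L\phi+A\e$.
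\item On $(\bar\Lambda_j,\Lambda_j)\cap B$, we have $\phi'\le2G\sqrt\phi\le\phi+G^2$.
\end{itemize}
Gronwall's inequality and \eqref{bad} yield
\begin{equation}\label{react}
\phi(\Lambda_j)\le e^{Av_j}\big(d_{j-1}^2+A\e v_j\big).
\end{equation}

\emph{Step 3: the drift.} By \eqref{curve},
\begin{equation}\label{inside}
\|x(t)-\bar x(t)\|\le d_{j-1}+Av_j\qquad\text{for }t\in[t_{j-1},t_j).
\end{equation}
We also have
\[
z(s_j)-\bar z(\bar s_j)=w(\Lambda_j)-\bar w(\bar\Lambda_j)+\int_{t_{j-1}}^{t_j}\big(f(x,u)-f(\bar x,u)\big)\,dt .
\]
Hence $d_j\le\sqrt{\phi(\Lambda_j)}+2M\delta(d_{j-1}+Av_j)$. Since $\delta\le1$, we can use $(a+\delta c)^2\le(1+\delta)a^2+2\delta c^2$. Together with \eqref{react}, $\delta\le\min\{\e,v_j\}$ and $v_j\le2K+T$, this gives
\[
d_j^2\le(1+\delta)\phi(\Lambda_j)+A\delta d_{j-1}^2+A\delta v_j^2\le e^{Av_j}\big(d_{j-1}^2+A\e v_j\big).
\]
Iterating, we obtain $\max_jd_j^2\le A(d_0^2+\e)$. The case $j=p$ is the bound at $T$. The $L^2$ bound follows from \eqref{inside}, because $\sum_j\delta v_j^2\le A\e$. If $b=0$, then $v_j\le A\e$ by Lemma~\ref{step}, and \eqref{inside} gives the uniform bound.
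\end{proof}

The next result uses time regularity only through the number $K$.

\begin{proposition}\label{disc}
For $\gamma\ge\gamma_0$, $u\in\U$ and $N\ge1$, there is $v\in\U^N$ with $\|x_{\gamma,v}-x_{\gamma,u}\|_\infty\le A\sqrt h$.
\end{proposition}

\begin{proof}
Let $x=x_{\gamma,u}$. We construct $v$, $y=x_{\gamma,v}$ and $d=y-x$ one interval at a time. On $I_j=[a,a+h)$, where $a=(j-1)h$, let $v$ be a constant that minimizes $\ip{d(a)}{f(x(a),\cdot)}$ over $U$.

Put $\ell_j=\int_{I_j}(\|\dot x\|+\|\dot y\|)$. By Lemma~\ref{pen}, $\|d\|_\infty\le\sum_j\ell_j\le2(MT+GK)$. For $t\in I_j$, the choice of $v$ gives $\ip{d(a)}{f(x(a),v(t))-f(x(a),u(t))}\le0$. Therefore
\[
\ip{d(t)}{f(x(t),v(t))-f(x(t),u(t))}\le2M\|d(t)-d(a)\|+2M\|d(a)\|\,\|x(t)-x(a)\|\le A\ell_j .
\]
Insert this in \eqref{osl}. Gronwall's inequality gives $\|d\|_\infty^2\le Ae^{2MT+4LK}h\sum_j\ell_j\le Ah$.
\end{proof}

\begin{proposition}\label{cpt}
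Let $\gamma_k\to\infty$, $x_0^{\gamma_k}\to x_0$, $u_k\in\U$ and $x_k=x_{\gamma_k,u_k}$. Assume either that all $u_k$ equal one control $u$, or that $f(x,U)$ is convex for $x\in\bigcup_tC(t)$. Then a subsequence of $(x_k)$ converges, in $L^2$ and at $T$, to the trajectory of a parametrized solution $(\tau,z)$. In the first case its control is $u$. The convergence is uniform if $\tau$ is strictly increasing.
\end{proposition}

\begin{proof}
Let $(\tau_k,z_k)$ be the curves of Lemma~\ref{pen}. They are uniformly Lipschitz, and $S_k\le T+K$. Extend them as constants beyond $S_k$, and put $\mu_k=0$ and $\zeta_k=0$ there. Along a subsequence, $S_k\to S$ and $(\tau_k,z_k)\to(\tau,z)$ uniformly. Then $\mu_k\to\mu=1-\tau'$ weakly$^*$ in $L^\infty(0,S)$. We may also assume that $\mu_k\zeta_k$ converges weakly$^*$. Its limit has norm at most $G\mu$, so it has the form $\mu\zeta$ with $\|\zeta\|\le G$.

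Define $x$ from $(\tau,z)|_{[0,S]}$ as in \eqref{curve}. Then $x_k(T)=z_k(S_k)\to x(T)$. For all but countably many $t$, the set $\tau^{-1}(t)$ is a single point. For such $t$ we have $\tau_k^{-1}(t)\to\tau^{-1}(t)$, and so $x_k(t)\to x(t)$. Bounded convergence gives convergence in $L^2$. If $\tau$ is strictly increasing, the inverses converge uniformly, and hence so do the $x_k$.

\emph{Step 1: the data converge along the curves.} We claim that
\begin{equation}\label{data}
\|\Psi(\tau_k(s),\cdot)-\Psi(\tau(s),\cdot)\|_\infty\to0\qquad\text{for a.e. }s\in(0,S).
\end{equation}
This is clear if $\Psi$ is continuous at time $\tau(s)$. Let $t^*$ be one of the countably many discontinuities, so that $0<t^*<T$, and put $a=\min\tau^{-1}(t^*)$. By right-continuity, it suffices to show that every $s>a$ satisfies $\tau_k(s)\ge t^*$ for large $k$.

Take a scale with $\e\le\e_0$, and let $j$ satisfy $t^*\in(t_{j-1},t_j]$. For large $k$, the $k$th curve is an $(\e,\delta)$-curve and $\tau_k(a)>t_{j-1}$. Its $j$th step thus starts before $a$. By Lemma~\ref{step}, that step ends no later than
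\[
a+2\delta+A\big(b(t_{j-1})+\e\big),
\]
and from then on $\tau_k\ge t_j\ge t^*$. As $\e\to0$, the points $t_{j-1}$ tend to $t^*$ strictly from the left. Since $\Psi(t^*-,\cdot)$ exists, $b(t_{j-1})\to0$. This proves \eqref{data}.

\emph{Step 2: the reaction.} Put $\e_k=2\e_{\gamma_k}$. For each $y\in\mathbb Q^n$, conditions (S1)--(S3) give, almost everywhere,
\begin{gather*}
\ip{\mu_k\zeta_k}{y-z_k}\le\mu_k\big(\Psi(\tau_k,y)-\Psi(\tau_k,z_k)+L\|y-z_k\|^2+\e_k\big),\\
\mu_k\min\{1,\Psi(\tau_k,z_k)^-\}\le\e_k,\qquad\tau_k'\min\{1,\Psi(\tau_k,z_k)^+\}\le\e_k .
\end{gather*}
In each product, one factor converges weakly$^*$. The other is bounded and converges a.e., by \eqref{data}. The inequalities therefore pass to the limit. In view of \eqref{sub}, their limits are the conditions \eqref{sol}. In particular, $\int_0^T\Psi(t,x(t))^+dt=\int_0^S\tau'\Psi(\tau,z)^+ds=0$, so $x(t)\in C(t)$ a.e.

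\emph{Step 3: the drift.} Along a further subsequence, $f(x_k,u_k)$ converges weakly$^*$ to some $\varphi$. By (H1), $f(x,u_k)$ has the same limit. In the first case, $\varphi=f(x,u)$. In the second, Mazur's lemma gives $\varphi(t)\in f(x(t),U)$ a.e., and Filippov's selection lemma provides $u\in\U$ with $\varphi=f(x,u)$. We can now pass to the limit in \eqref{curve}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{wp}]
(i) Existence is the first case of Proposition~\ref{cpt}. Given two parametrized solutions, apply Proposition~\ref{comp} with $\e\to0$. Their trajectories agree a.e.\ and at $T$, hence everywhere by right-continuity.

(ii) Write $\tau^{-1}(t)=[a,a']$. Then $x(t)=z(a')$, and $x(t-)=z(a)$ if $t>0$. If $t<T$, every right neighborhood of $a'$ contains a set of positive measure on which $\tau'>0$. On that set $\tau>t$ and $\Psi(\tau,z)\le0$ a.e. Hence $\Psi(t,x(t))\le0$. The same argument on the left gives $\Psi(t-,x(t-))\le0$ for $t>0$. Consequently, $\Psi(t,z(a))\le b(t)$ for every $t\in[0,T]$.

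Suppose that $a<a'$. On $[a,a']$ we have $\mu=1$ a.e., so $z'=-\zeta\in-\partial\Psi(t,z)$ a.e.\ and $\Psi(t,z)\ge0$. Applying \eqref{sub} to difference quotients on both sides of $s$ gives
\[
\frac d{ds}\Psi(t,z)=\ip\zeta{z'}=-\|\zeta\|^2\qquad\text{a.e.}
\]
The level thus stays in $[0,b(t)]$, and by (H4) it decreases strictly. In particular $b(t)>0$, so $0<t<T$. It follows that $z(a')$ is the first point of this path in $C(t)$. The path is unique, by \eqref{sub} and Gronwall's inequality. If instead $a=a'$ and $t>0$, then $x(t)=x(t-)$. This case applies at $t=T$, and it gives $x(T)\in C(T)$ by (H3).

Let $Z$ be the union of the nondegenerate intervals $\tau^{-1}(t)$. Their contribution to \eqref{curve} is the sum of the jumps. Outside $Z$ the map $\tau$ is injective, so the image $\nu$ of $\mathbf 1_{Z^c}\mu\,ds$ under $\tau$ is nonatomic. Put $\mathbf n(t)=\zeta(\max\tau^{-1}(t))$. At a.e.\ $s\notin Z$ with $\mu(s)>0$, feasibility and \eqref{sol} give $\Psi(\tau,z)=0$ and $\zeta\in\partial\Psi(\tau,z)$. Now \eqref{cone} yields \eqref{bv}.

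(iii) If $b=0$, then $Z$ is empty. So $\tau$ is strictly increasing and $x_u$ is continuous. Conversely, let $x$ be a continuous selection of $C(\cdot)$ of the form \eqref{bv}. By \eqref{cone} and measurable selection, $\mathbf n=c\,\zeta_0$ holds $\nu$-a.e., with $\zeta_0(t)\in\partial\Psi(t,x(t))$ and $0\le c\le\|\mathbf n\|/\eta$. Let $\tau$ be the inverse of $t\mapsto t+\int_{[0,t]}c\,d\nu$. It is $1$-Lipschitz, and it carries $(1-\tau')\,ds$ to $c\,d\nu$. This measure vanishes where $\Psi(t,x(t))<0$. Hence $(\tau,x\circ\tau)$, with $\zeta=\zeta_0\circ\tau$, is a parametrized solution, and $x=x_u$ by (i).

Finally, let $\Psi$ be $M_t$-Lipschitz in $t$. Then $((2M_t+1)\delta,\delta)$ is a scale for all small $\delta$. Lemma~\ref{step} gives $\nu([t_{j-1},t_j])=\Lambda_j\le A(2M_t+1)(t_j-t_{j-1})$. Letting $\delta\to0$ shows that $\nu$ has a bounded density. So $x_u$ is Lipschitz and solves $(D)$. Any absolutely continuous solution of $(D)$ has the form \eqref{bv} with $\nu=dt$, and therefore equals $x_u$.
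\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Lemma~\ref{pen} gives existence and uniqueness for $(D_\gamma)$. By \eqref{osl} and (H1), the endpoint depends continuously on the $N$ control values. As $U$ is compact, $(P_\gamma^N)$ has a minimizer.

For (ii), apply Proposition~\ref{comp} at the scale of Lemma~\ref{pen} to the penalized curve and a parametrized solution.

For (i), let $u\in\U$ and take $v\in\U^N$ from Proposition~\ref{disc}. By (ii) and (H5),
\[
V_\gamma^N\le g(x_{\gamma,v}(T))\le g(x_u(T))+A\big(\Delta_\gamma+\sqrt h\big).
\]
Taking the infimum over $u$ gives $V_\gamma^N\le V+A(\Delta_\gamma+\sqrt h)$. Applying (ii) to $\hat u_\gamma^N$ gives
\[
V\le g(\tilde x_\gamma^N(T))\le V_\gamma^N+A\Delta_\gamma .
\]
These two estimates prove (i).

For (iii), Proposition~\ref{cpt} provides a subsequence of $\hat x_\gamma^N$ that converges to some $x_{\hat u}$, in $L^2$ and at $T$. If $b=0$, then $\tau$ is strictly increasing, so the convergence is uniform. By (i), $g(x_{\hat u}(T))=\lim V_\gamma^N=V$, so $\hat u$ is optimal. By (ii), $\tilde x_\gamma^N$ has the same limit in the same sense. \qed

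\section{Conclusions}\label{s6}

Under (H1), (H2), (H4) and (H5), exponential penalization converges as soon as the largest constraint has uniform one-sided limits in time, and this assumption cannot simply be dropped. The time modulus determines the order of the error bound through $\e_\gamma$. When the sets jump, the choice of the functions $\psi_i$ becomes part of the model, since it determines the jump rule that the scheme computes.

As in \cite{N}, the results concern exact global solutions of $(P_\gamma^N)$. Errors from time integration and from the finite-dimensional optimizer are not included. The lower bounds are worst-case statements, in which the problem depends on $\gamma$ or $N$, and the one for the penalty error does not cover the Lipschitz modulus.

\end{document}
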